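# The Exact Tail Exponent of Online Random Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rare large errors of random coordinate descent when the cost changes at every step. For $L$-smooth convex costs with a common minimizer and a stepsize $\alpha<2/L$, the worst-case probability that the distance to the minimizer ever grows by a factor $r$ is exactly $r^{-4/(\alpha L)}$, for every dimension and every number of blocks. For strongly convex costs, $4/(\alpha L)$ is the worst-case critical moment of the tracking error and $2/(\alpha L)$ is that of the dynamic regret. No isotropic sampling rule has a smaller exponent than block sampling. A uniformly random direction in $\mathbb R^n$ raises the exponent to exactly $2+(n+2)(2/(\alpha L)-1)$, which is optimal among isotropic rules that use one direction per step.

## 1 Introduction

Coordinate descent is attractive in large problems because each iteration needs only one block of the gradient [1,2]. Online versions, in which the cost changes between iterations, are analyzed in [3] and by Lin, Shames and Nešić [4]. For smooth, strongly convex costs, [4, Theorem 4] bounds the expected dynamic regret of random coordinate descent by the path length of the minimizers, matching the order known for full gradients [5]. A tracking algorithm, however, is run only once. In [4, Section 6] its iterates are argued to be almost surely bounded because they are bounded in the mean. This leads to our question: *how large can the error of a single run become, and with what probability?*

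Random linear recursions can have polynomial tails even when they are stable in mean square. This goes back to Kesten [6]. It has been studied for stochastic gradient descent in [7,8], where the exponent is determined implicitly by the distribution of the data. The closest work we know is [9] on linear stochastic approximation. Using the matrix product estimates of [10], it bounds the $p$-th moment for stepsizes of order $1/p$, and it shows that exponential tails cannot hold in general. These works consider identically distributed data. Here the costs form an arbitrary, possibly nonquadratic sequence, and we seek the exact worst case. We are not aware of an earlier result of this kind.

We make three contributions. First, we prove a moment inequality for one random update, valid for every isotropic sampling rule, including rules with overlapping blocks. Second, we show that the resulting tail bound is exact for block sampling, including its constant. Periodic quadratic costs can make the iterates almost surely unbounded at any stepsize, so the inference in [4, Section 6] fails in general. Lastly, we find the exact tail for random directions, of the kind used in [11], and prove their optimality. Table 1 collects the results.

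**Table 1.** Worst-case probability that the error grows by a factor $r>1$, with $\beta=2/(\alpha L)-1$.

| Sampling rule | Probability | Theorems |
|---|---|---|
| Any isotropic rule | $\le r^{-4/(\alpha L)}$ | 1 |
| One of $P\ge2$ blocks | $=r^{-4/(\alpha L)}$ | 3 |
| Any isotropic rule of rank one | $\ge r^{-2-(n+2)\beta}$ | 5 |
| Uniformly random direction | $=r^{-2-(n+2)\beta}$ | 5 |

Sections 2 and 3 describe the problem and the algorithms. Upper and lower bounds occupy Sections 4 and 5, and Section 6 treats random directions. Section 7 evaluates the formulas in examples, and Section 8 concludes.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $\Pi_\Theta$ for the projection onto $\Theta$. Inequalities between vectors are entrywise.

## 2 Problem formulation

Let $n\ge2$ and let $\Theta\subseteq\mathbb R^n$ be closed and convex. The costs $f_1,f_2,\dots$ and the initial point $x_1\in\Theta$ are deterministic.

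**Assumption 1.** Each $f_t:\mathbb R^n\to\mathbb R$ is convex with an $L$-Lipschitz gradient, and $\nabla f_t(x_t^*)=0$ for some $x_t^*\in\Theta$.

**Assumption 2.** Each $f_t$ is $\mu$-strongly convex, with $\mu>0$.

Both assumptions are made in [4, Theorem 4]. We drop its bound on the gradients. Put $e_t=x_t-x_t^*$ and $g_t=\nabla f_t(x_t)$. The two assumptions give, respectively, the standard inequalities

$$\langle e_t,g_t\rangle\ge |g_t|^2/L,\qquad \langle e_t,g_t\rangle\ge\mu|e_t|^2. \tag{1}$$

We treat the dynamic regret $R_T^d=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big)$ as a random variable. The motion of the minimizers is measured by

$$C_T=\sum_{t=2}^T|x_t^*-x_{t-1}^*|,\qquad C_{T,2}=\sum_{t=2}^T|x_t^*-x_{t-1}^*|^2 .$$

## 3 Online coordinate descent algorithms

We consider the iteration

$$x_{t+1}=\Pi_\Theta\big(x_t-\alpha U_t\nabla f_t(x_t)\big),\qquad 0<\alpha L<2. \tag{2}$$

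The $U_t$ are independent copies of a random orthogonal projection $U$. We always assume that the rule is *isotropic*, meaning that $\mathbb EU=\rho I$ for some $\rho>0$. The main examples are the following.

- **Block sampling.** The coordinates are partitioned into $P\ge2$ blocks, and $U$ keeps one block chosen uniformly. Then $\rho=1/P$, and (2) is Algorithm 1 of [4].
- **Overlapping blocks.** $U$ keeps a random set of coordinates that contains each coordinate with probability $\rho$.
- **Random directions.** $U=vv^\top$ with $v$ uniform on the unit sphere. Then $\rho=1/n$, and an update needs one directional derivative.

Throughout the paper,

$$\beta=\frac2{\alpha L}-1,\qquad p_0=2+2\beta=\frac4{\alpha L},\qquad p_n=2+(n+2)\beta .$$

**Definition 1.** For $r>1$, let $\Psi(r)$ be the supremum of $\mathbb P(\max_{t\le T}|x_t|\ge r)$ over all horizons $T$, all $|x_1|=1$, and all costs satisfying Assumption 1 with $\Theta=\mathbb R^n$ and $x_t^*=0$.

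**Definition 2.** For $p\ge2$, a rule is *$p$-stable* if $\mathbb E|x-\alpha Ug|^p\le|x|^p$ whenever $\langle x,g\rangle\ge|g|^2/L$.

**Remark 1.** Polynomial tails need both sampling and time variation. With $U=I$ and a common minimizer, $|e_t|$ never increases. With one fixed cost and $\Theta=\mathbb R^n$, every update decreases that cost, so $|e_t|\le\sqrt{L/\mu}\,|e_1|$ under Assumption 2.

## 4 Tail bounds for general sampling rules

### 4.1 A moment inequality for one update

We first reduce an update to two numbers.

**Lemma 1.** *For $x,g\in\mathbb R^n$ put $M=|x-\alpha g/2|$, $N=\alpha|g|/2$ and $\nu_\pm=(M\pm N)^2-|x|^2$. Then $\nu_+\ge0\ge\nu_-$. Moreover, there are orthonormal vectors $z_+,z_-$ such that every orthogonal projection $U$ satisfies*

$$|x-\alpha Ug|^2=|x|^2+\nu_+|Uz_+|^2+\nu_-|Uz_-|^2. \tag{3}$$

*Proof.* Let $h=\alpha g/2$ and $y=x-h$. Then

$$|x-\alpha Ug|^2-|x|^2=|U(y-h)|^2-|U(y+h)|^2=\operatorname{tr}(US),$$

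where $S=-2(yh^\top+hy^\top)$. The eigenvalues of $S$ are $-2\langle y,h\rangle\pm2MN$ together with $n-2$ zeros. The first two equal $\nu_\pm$ because $|x|^2=M^2+N^2+2\langle y,h\rangle$. Their signs follow from the Cauchy–Schwarz inequality. Take $z_\pm$ to be corresponding eigenvectors. ∎

We use Bonami's two-point inequality [12]: for $p\ge2$ and real $M,N$,

$$\tfrac12\big(|M+N|^p+|M-N|^p\big)\le\big(M^2+(p-1)N^2\big)^{p/2}. \tag{4}$$

**Proposition 1.** *For every rule, every $p\ge2$ and all $x,g$,*

$$\mathbb E|x-\alpha Ug|^p\le(1-2\rho)|x|^p+2\rho\Big(|x|^2-\alpha\langle x,g\rangle+\frac{p\alpha^2}4|g|^2\Big)^{p/2}. \tag{5}$$

*In particular, every rule is $p_0$-stable.*

*Proof.* The function $\phi(\nu)=(|x|^2+\nu)^{p/2}-|x|^p$ is convex on $[-|x|^2,\infty)$, and $\phi(0)=0$. We claim that

$$\phi(a\nu_++b\nu_-)\le a\phi(\nu_+)+b\phi(\nu_-),\qquad a,b\in[0,1].$$

The left side minus the right side is convex in $(a,b)$, so it suffices to check the corners. Three of them give equality. At $(1,1)$ the claim holds because $\nu_-\le0$, so the increment of $\phi$ over $[\nu_-,\nu_-+\nu_+]$ is at most its increment over $[0,\nu_+]$.

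Apply the claim to (3) and use $\mathbb E|Uz_\pm|^2=\rho$. This gives

$$\mathbb E|x-\alpha Ug|^p-|x|^p\le\rho\big((M+N)^p+|M-N|^p-2|x|^p\big).$$

Now (4) yields (5), since

$$M^2+(p-1)N^2=|x|^2-\alpha\langle x,g\rangle+p\alpha^2|g|^2/4. \tag{6}$$

If $p=p_0$ and $\langle x,g\rangle\ge|g|^2/L$, then (6) is at most $|x|^2$. ∎

**Remark 2.** The uniform smoothness method of [9,10] expands an update around its mean. For block sampling it compares a drift of order $1/P$ with a squared noise norm of order $P^{-2/p}$, and so requires $\alpha L\lesssim P^{2/p-1}/p$. Expanding around $x-\alpha g/2$ removes the dependence on $P$.

### 4.2 Tracking error for convex functions

**Theorem 1.** *Let Assumption 1 hold, let the rule be $p$-stable, and let $|e_1|+C_T>0$. Then for every $r>1$,*

$$\mathbb P\Big(\max_{t\le T}|e_t|\ge r\,(|e_1|+C_T)\Big)\le r^{-p}.$$

*In particular, $\Psi(r)\le r^{-4/(\alpha L)}$ for every rule.*

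*Proof.* The projection is nonexpansive and $x_t^*\in\Theta$, so

$$|e_{t+1}|\le|e_t-\alpha U_tg_t|+|x_{t+1}^*-x_t^*|. \tag{7}$$

Put $X_t=|e_t|+C_T-C_t$ for $t\le T$. By (7), $X_{t+1}\le|e_t-\alpha U_tg_t|+C_T-C_t$. Minkowski's inequality, (1) and $p$-stability give

$$\mathbb E[X_{t+1}^p\mid U_1,\dots,U_{t-1}]\le X_t^p .$$

Since $X_t\ge|e_t|$ and $X_1=|e_1|+C_T$, the maximal inequality for nonnegative supermartingales proves the first claim. The second follows from Proposition 1. ∎

### 4.3 Dynamic regret for strongly convex functions

**Theorem 2.** *Let Assumptions 1 and 2 hold. For $2\le p<p_0$ put $c=\frac12\rho\alpha\mu(1-p/p_0)$. Then every rule satisfies*

$$\|R_T^d\|_{p/2}\le\frac{L}{2c^2}\big(|e_1|^2+C_{T,2}\big).$$

*If also $|x_{t+1}^*-x_t^*|\le\sigma$ for all $t$, then $\|e_t\|_p\le(1-c)^{t-1}|e_1|+\sigma/c$, and $|e_t|=o(t^{1/p})$ almost surely.*

*Proof.* Let $z=pc/\rho=2(\mu/L)(p/p_0)(1-p/p_0)$, so that $0<z\le1/2$. By (1), the quantity (6) at $(x,g)=(e_t,g_t)$ is at most $(1-2z/p)|e_t|^2$. Also $(1-2z/p)^{p/2}\le e^{-z}\le1-z/2$. Hence (5) gives

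$$\mathbb E|e_t-\alpha U_tg_t|^p\le(1-pc)\,\mathbb E|e_t|^p\le(1-c)^p\,\mathbb E|e_t|^p.$$

Together with (7), this yields

$$\|e_{t+1}\|_p\le(1-c)\|e_t\|_p+|x_{t+1}^*-x_t^*|. \tag{8}$$

Iterating (8) proves the bound on $\|e_t\|_p$. Young's convolution inequality applied to (8) gives $\sum_{t\le T}\|e_t\|_p^2\le c^{-2}(|e_1|^2+C_{T,2})$. The regret bound follows from $0\le R_T^d\le\frac L2\sum_{t\le T}|e_t|^2$ and Minkowski's inequality.

For the last claim, apply the moment bound with an exponent in $(p,p_0)$, and then use Markov's inequality and the Borel–Cantelli lemma. ∎

## 5 Lower bounds

### 5.1 Excursions for convex functions

Our hard costs have a flat valley that is occasionally tilted for one step. Each tilt multiplies the position along the valley by a random factor. Switching between quadratics is used in [13] to destabilize a momentum method. Here the algorithm remains stable in mean square.

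**Proposition 2.** *Let $V\subseteq\mathbb R^n$ be a subspace of dimension $d\ge2$ with $UV\subseteq V$ almost surely. Let $u\in V$ be a unit vector for which*

$$w:=\frac{\mathbb E\,|Uu-\langle u,Uu\rangle u|^2}{(d-1)\rho}>0 .$$

*Then $\Psi(r)\ge r^{-2-\beta/w}$ for all $r>1$. This remains true if only strongly convex quadratic costs are allowed in Definition 1.*

*Proof.* Rescale so that $L=1$. We work inside $V$ and extend all Hessians by the identity on $V^\perp$. Put $H=I-uu^\top$.

*Step 1: relaxation to the valley.* Run (2) on the cost $\frac12|Hx|^2$. The vectors $y_k=Hx_k$ satisfy $y_{k+1}=H(y_k-\alpha U_ky_k)$, so

$$\mathbb E|y_{k+1}|^2\le\big(1-\rho\alpha(2-\alpha)\big)\mathbb E|y_k|^2,\qquad |x_{k+1}-x_k|\le\alpha|y_k|.$$

Thus the products $(I-\alpha U_kH)\cdots(I-\alpha U_1H)$ converge in mean square to a matrix $uW^\top$. Each product fixes $u$, and its mean $(I-\alpha\rho H)^k$ tends to $uu^\top$. Therefore $W=u+Z$ with $Z\perp u$ and $\mathbb EZ=0$. Let $K=\mathbb EZZ^\top$.

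Splitting off the first update gives $W=W'-\alpha HU_1W'$, where $W'$ is a copy of $W$ independent of $U_1$. Taking the second moment of the component orthogonal to $u$, we obtain

$$2\rho K=\alpha H\,\mathbb E\big[U(uu^\top+K)U\big]H. \tag{9}$$

Let $\lambda$ be the largest eigenvalue of $K$, with a unit eigenvector $b\perp u$. Since $UHU=U-Uuu^\top U$,

$$\operatorname{tr}(HUKUH)=\operatorname{tr}(KU)-\langle Uu,KUu\rangle\ge\operatorname{tr}(KU)-\lambda|HUu|^2 .$$

The trace of (9) now gives $(2-\alpha)\operatorname{tr}K\ge\alpha(1-\lambda)(d-1)w$. As $\operatorname{tr}K\le(d-1)\lambda$, we have $\beta\lambda\ge(1-\lambda)w$. Hence

$$\lambda>0,\qquad 1+1/\lambda\le2+\beta/w. \tag{10}$$

*Step 2: one tilt.* Let $v=\varepsilon u+\sqrt{1-\varepsilon^2}\,b$. One update on the cost $\frac12\langle v,x\rangle^2$, followed by a complete relaxation, maps $u$ to $su$, where

$$s=1-\alpha\varepsilon\langle W,Uv\rangle=1-\alpha\varepsilon\langle W,Ub\rangle-\alpha\varepsilon^2\langle W,Uu\rangle+O(\varepsilon^3|W|). \tag{11}$$

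Here $U$ and $W$ are independent. Using $\mathbb EW=u$ and (9),

$$\mathbb E\langle W,Ub\rangle=0,\qquad \mathbb E\langle W,Ub\rangle^2=\frac{2\rho\lambda}\alpha,\qquad\mathbb E\langle W,Uu\rangle=\rho. \tag{12}$$

*Step 3: repeated tilts.* Let $s_1,s_2,\dots$ be independent copies of $s$. Take all sums below over $j\le\tau/(\alpha\rho\varepsilon^2)$, and let $\varepsilon\to0$ with $\tau$ in a bounded interval.

By (11), (12), Donsker's theorem and the law of large numbers, the process $\sum_j(s_j-1)$ converges in law to $\sqrt{2\lambda}B_\tau-\tau$, where $B$ is a standard Brownian motion. Moreover $\sum_j(s_j-1)^2\to2\lambda\tau$ uniformly in probability. Since $\mathbb E|W|^2<\infty$, also $\max_j|s_j-1|\to0$ in probability. Consequently $\sum_j\log|s_j|$ converges in law to the process

$$\sqrt{2\lambda}B_\tau-(1+\lambda)\tau .$$

This process exceeds $\log r$ at some time with probability $r^{-1-1/\lambda}$. Given $\delta>0$, we can therefore fix $\varepsilon$ and a finite $J$ such that

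$$\mathbb P\Big(\max_{j\le J}|s_1\cdots s_j|>r\Big)>r^{-1-1/\lambda}-\delta. \tag{13}$$

*Step 4: a finite sequence of costs.* Start at $u$ and run $J$ rounds, each consisting of one tilt and $\ell$ relaxation steps. As $\ell\to\infty$, the iterates at the ends of the rounds converge jointly in law to $(s_1\cdots s_ju)_{j\le J}$. The event in (13) is open, so the same probability bound holds for their norms when $\ell$ is large.

By continuity, the bound survives replacing every Hessian $Q$ by $\mu I+(1-\mu)Q$ for small $\mu>0$. Letting $\delta\to0$ and using (10) finishes the proof. ∎

**Theorem 3.** *For block sampling with any $P\ge2$ and any block sizes,*

$$\Psi(r)=r^{-4/(\alpha L)}\qquad\text{for all }r>1 .$$

*Proof.* Theorem 1 gives the upper bound. Let $V$ be spanned by one coordinate vector from each of blocks 1 and 2, and take $u=(1,1)/\sqrt2$ in these coordinates. Then $|Uu-\langle u,Uu\rangle u|^2$ equals $1/4$ with probability $2/P$ and is zero otherwise. Thus $w=1/2$, and Proposition 2 gives the exponent $2+2\beta=p_0$. ∎

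**Remark 3.** Updating several blocks at once changes little. If each block is updated independently with probability $\rho<1$, the same choice of $u$ gives $w=(1-\rho)/2$. Hence $r^{-2-2\beta/(1-\rho)}\le\Psi(r)\le r^{-2-2\beta}$.

### 5.2 Tracking error and regret for strongly convex functions

We next show that the range of $p$ in Theorem 2 is sharp. In this subsection we use block sampling, $\Theta=\mathbb R^n$, and the plane $V$ and vector $u$ from the proof of Theorem 3. All runs start at $x_1=u$. Hessians are specified on $V$ and equal $LI$ on $V^\perp$, so the iterates stay in $V$.

The following lemma compares the iteration with a scalar recursion and applies the classical exponential change of measure, as in the theory following [6].

**Lemma 2.** *Let $(Q_t)$ be a periodic sequence of symmetric $2\times2$ matrices, with a period of at least two steps. Suppose that each has eigenvalues in $[\mu,L]$, nonpositive off-diagonal entries, and diagonal entries below $1/\alpha$. Let $A$ be the product of the matrices $I-\alpha U_tQ_t$ over one period, and let $m$ be the largest number with $Au\ge mu$. If $p>0$ and $\mathbb Em^p>1$, then the following hold.*

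1. *For $f_t(x)=\frac12x^\top Q_tx$, we have $C_T=0$, but $\mathbb E(R_T^d)^{p/2}$ grows exponentially in $T$.*
2. *For $f_t(x)=\frac12x^\top Q_tx-u^\top x$, the minimizers are periodic, but $\limsup_t\mathbb P(|e_t|>r)\ge r^{-p}$ for all large $r$. Almost surely, $\max_{t\le T}|e_t|\ge T^{1/p}$ for all large $T$.*

*Proof.* The update matrices are nonnegative and have positive diagonals. The multipliers $m_1,m_2,\dots$ of successive periods are therefore positive. They are independent, identically distributed, and take finitely many values.

In case 1, the iterate after $k$ periods is at least $m_1\cdots m_ku$. Its $p$-th moment is thus at least $(\mathbb Em^p)^k$. The claim follows because $R_T^d\ge\frac\mu2|x_t|^2$ for every $t\le T$.

In case 2, each update also adds $\alpha U_tu\ge0$. Let $\xi_k\ge0$ be the largest number such that the iterate after $k$ periods is at least $\xi_ku$. Then $\xi_k\ge m_k\xi_{k-1}$. There is also a constant $\eta>0$ such that $\xi_k\ge\eta$ whenever period $k$ draws both blocks 1 and 2. This event has a fixed positive probability.

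Let $\Lambda(\theta)=\log\mathbb Em^\theta$. Choose $\theta\in(0,p)$ with $\Lambda(\theta)>0$. Convexity and $\Lambda(0)=0$ give $\gamma:=\Lambda'(\theta)>0$. Under the law with density $m^\theta/\mathbb Em^\theta$, the variable $\log m$ has mean $\gamma$. The law of large numbers under this law shows that, for each $\delta\in(0,\gamma)$ and all large $k$,

$$\mathbb P\big(m_1\cdots m_k\ge e^{(\gamma-\delta)k}\big)\ge\tfrac12e^{-\theta(\gamma+\delta)k}.$$

Choose $\delta$ and $p'$ with $\theta(\gamma+\delta)/(\gamma-\delta)<p'<p$.

Now consider one period that draws both blocks, followed by $k$ periods with the above growth. The minimizers are bounded, so for large $r$ we can choose $k=O(\log r)$ such that this event forces $|e_t|>r$ at its end and has probability at least $r^{-p'}$. The event depends only on the draws in these $k+1$ periods. This proves the tail bound.

Finally, take $r=T^{1/p}$. For some $c'>0$, there are at least $c'T/\log T$ disjoint windows of this length before time $T$. They all fail with probability at most $\exp(-c'T^{1-p'/p}/\log T)$, which is summable in $T$. The Borel–Cantelli lemma completes the proof. ∎

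**Theorem 4.** *For every $P\ge2$, every $0<\alpha L<2$ and every $p>4/(\alpha L)$, there are $\mu>0$ and periodic quadratic costs satisfying Assumptions 1 and 2 for which the conclusions of Lemma 2 hold. The Hessians take two values. These can be arbitrarily close to each other, and one of them is used only once in an arbitrarily long period.*

*Proof.* Set $L=1$ and use the rounds from the proof of Proposition 2, with $b=(1,-1)/\sqrt2$. The two Hessians $H=bb^\top$ and $vv^\top$ differ by $\varepsilon$ in norm. For small $\varepsilon$, both have negative off-diagonal entries and diagonal entries below $1/\alpha$.

The matrices $I-\alpha UH$ are row-stochastic on $V$, so $W$ is bounded. A Taylor expansion using (11) and (12) gives

$$\mathbb Es^p=1+p\alpha\rho\big((p-1)\lambda-1\big)\varepsilon^2+O(\varepsilon^3).$$

By (10), $1+1/\lambda\le p_0<p$. Hence $\mathbb Es^p>1$ for all small $\varepsilon>0$.

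Let a period consist of one tilt and $\ell$ relaxation steps. As $\ell\to\infty$, its multiplier $m$ remains bounded and converges in probability to $s$. Thus $\mathbb Em^p>1$ for all large $\ell$. With $\ell$ fixed, this inequality and the conditions on the entries survive replacing each Hessian $Q$ by $\mu I+(1-\mu)Q$ for small $\mu>0$. Lemma 2 now applies. ∎

Theorem 4 reaches the exact exponent by letting $L/\mu$ grow. Polynomial tails already appear at small condition numbers.

**Corollary 1.** *Let $L/\mu>3+2\sqrt2$ and $\alpha L\le1$, and put $\Delta=\frac\alpha2\big((\sqrt2-1)L-(\sqrt2+1)\mu\big)>0$. For every $P\ge2$, there are periodic quadratic costs with these $\mu$ and $L$ for which the conclusions of Lemma 2 hold with $p=5/\log(1+\Delta)$.*

*Proof.* Let $a=(L+\mu)/2$ and $h=(L-\mu)/(2\sqrt2)$, so that $\Delta=\alpha(2h-a)$. With $k=\lfloor P/2\rfloor$, use each of

$$\begin{pmatrix}a-h&-h\\-h&a+h\end{pmatrix},\qquad\begin{pmatrix}a+h&-h\\-h&a-h\end{pmatrix}$$

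in turn for $k$ steps. Both have eigenvalues $\mu$ and $L$, and both meet the conditions of Lemma 2 on the entries.

Suppose that the first phase draws block 1 once and block 2 never, and that the second phase does the opposite. Then $(1,1)$ is mapped to a vector that is at least $(1+\Delta)(1,1)$. This event has probability

$$\Big(\frac kP\Big(1-\frac2P\Big)^{k-1}\Big)^2\ge(3e)^{-2}>e^{-5}.$$

Hence $\mathbb Em^p>e^{-5}(1+\Delta)^p=1$. ∎

## 6 Tail bounds for random directions

Random directions and single coordinates both have $\rho=1/n$. From a given state, their updates have the same mean and the same mean-square error. Their tails are very different.

**Theorem 5.** *The random direction rule is $p_n$-stable and satisfies*

$$\Psi(r)=r^{-2-(n+2)\beta}\qquad\text{for all }r>1.$$

*Every isotropic rule in which $U$ has rank one satisfies $\Psi(r)\ge r^{-2-(n+2)\beta}$.*

*Proof.* We begin with the lower bound. If $U=vv^\top$ with $|v|=1$, then $\rho=1/n$ and

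$$|Uu-\langle u,Uu\rangle u|^2=\langle v,u\rangle^2-\langle v,u\rangle^4 .$$

The average of this expression over unit vectors $u$ is $\frac1n-\frac3{n(n+2)}=\frac{n-1}{n(n+2)}$. Some $u$ therefore has $w\ge1/(n+2)$ with $V=\mathbb R^n$, and Proposition 2 applies.

By Theorem 1, it remains to prove $p_n$-stability for uniform $v$. Normalize $L=1$ and $|x|=1$. By Lemma 1 and rotation invariance, $|x-\alpha Ug|^2$ has the law of

$$Y=A_1v_1^2+A_2v_2^2+\sum_{i\ge3}v_i^2,\qquad A_1=(M+N)^2,\quad A_2=(M-N)^2 .$$

Equation (6) with $p=p_0$ shows that $M^2+(2\beta+1)N^2\le1$. Put $q=(n+2)\beta/2$ and $F(M,N)=\mathbb EY^{q+1}$. Since $p_n=2(q+1)$, we must show that $F\le1$.

*Step 1: reduction to a curve.* The variable $\sqrt Y$ is the norm of a vector that is affine in $M$, so $F$ is convex in $M$. Exchanging $v_1$ and $v_2$ shows that $F$ is even in $M$. Thus $F$ is nondecreasing in $M\ge0$, and we may assume

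$$M^2=1-(2\beta+1)N^2 .$$

At $N=0$ we have $F=1$. We show that $F$ is nonincreasing in $N$ along this curve. By continuity it suffices to consider points with $M,N>0$ and $M\ne N$, where $Y$ is bounded away from zero.

*Step 2: the derivative.* Write $I_k=\mathbb E[v_1^2v_2^2Y^k]$. Let $\zeta$ be a standard Gaussian vector in $\mathbb R^n$, and let $G=A_1\zeta_1^2+A_2\zeta_2^2+\sum_{i\ge3}\zeta_i^2$. Integration by parts in $\zeta_2$ gives

$$\mathbb E[\zeta_1^2\zeta_2^2G^q]=\mathbb E[\zeta_1^2G^q]+2qA_2\,\mathbb E[\zeta_1^2\zeta_2^2G^{q-1}].$$

Pass to polar coordinates and use $\mathbb E|\zeta|^{2q+4}=(n+2+2q)\,\mathbb E|\zeta|^{2q+2}$. We obtain

$$\mathbb E[v_1^2Y^q]=(n+2)\big((1+\beta)I_q-\beta A_2I_{q-1}\big).$$

The same identity holds with the indices 1 and 2 exchanged. Since $\partial F/\partial A_i=(q+1)\mathbb E[v_i^2Y^q]$,

$$dF=(q+1)(n+2)\big((1+\beta)I_q\,d(A_1+A_2)-\beta I_{q-1}\,d(A_1A_2)\big).$$

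On the curve, $A_1+A_2=2-4\beta N^2$ and $A_1A_2=\Gamma^2$, where $\Gamma=M^2-N^2=1-2(1+\beta)N^2$. Therefore

$$\frac{dF}{d(N^2)}=-4(q+1)(n+2)\beta(1+\beta)\,\big(I_q-\Gamma I_{q-1}\big). \tag{14}$$

*Step 3: its sign.* If $\Gamma\le0$, then (14) is nonpositive. Suppose instead that $M>N$. Let $\tilde{\mathbb E}$ denote expectation under the law of $v$ reweighted by $v_1^2v_2^2$. Write

$$v_1^2=R\cos^2(\theta/2),\qquad v_2^2=R\sin^2(\theta/2).$$

Under this law, $R\in[0,1]$ and $\theta\in[0,\pi]$ are independent, and $\theta$ has density $\frac2\pi\sin^2\theta$. We have $Y=RD+1-R$ with $D=M^2+N^2+2MN\cos\theta$. The integral

$$\frac2\pi\int_0^\pi\frac{\sin^2\theta\,d\theta}{a+h\cos\theta}=\frac2{a+\sqrt{a^2-h^2}},\qquad a>|h|,$$

gives $\tilde{\mathbb E}D^{-1}=M^{-2}$. Convexity of the reciprocal and $M\le1$ then imply

$$\tilde{\mathbb E}Y^{-1}\le\tilde{\mathbb E}\big[R/D+1-R\big]\le M^{-2}\le\Gamma^{-1}.$$

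As $Y^q$ increases and $Y^{-1}$ decreases with $Y$, their covariance is nonpositive. Hence

$$\tilde{\mathbb E}Y^{q-1}\le\tilde{\mathbb E}Y^q\;\tilde{\mathbb E}Y^{-1}\le\Gamma^{-1}\tilde{\mathbb E}Y^q .$$

This says that $I_q\ge\Gamma I_{q-1}$, so (14) is again nonpositive. ∎

**Remark 4.** For $n=2$, the inequality $F\le1$ is a case of hypercontractivity on the circle [14].

**Remark 5.** Under Assumption 2, one update satisfies
$$\mathbb E|e_t-\alpha U_tg_t|^2\le\big(1-\rho\alpha\mu(2-\alpha L)\big)\,\mathbb E|e_t|^2 .$$
Hölder interpolation with $p_n$-stability gives (8), with some $c>0$, for every $2\le p<p_n$. For random directions, the conclusions of Theorem 2 therefore extend to this larger range, with a different constant $c$.

## 7 Numerical examples

The values below are evaluations of the formulas above, not simulations.

Take $n=P=20$, the size used in [4, Section 6], and $\alpha=1/L$. A second-moment argument bounds the probability of a tenfold increase of the error by $10^{-2}$. The exact worst case is $10^{-4}$ for coordinates and $10^{-24}$ for random directions. In general, block sampling keeps the probability of an $r$-fold increase at most $\delta\in(0,1)$ on all problems with a common minimizer if and only if

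$$\alpha L\le\frac{4\log r}{\log(1/\delta)} .$$

The value $\alpha L=1$ is also the threshold for the second moment of the regret. Suppose that the costs are strongly convex and $C_T=0$. For $\alpha L<1$, Theorem 2 with $p=4$ bounds $\mathbb E(R_T^d)^2$ uniformly in $T$. For $1<\alpha L<2$, Theorem 4 gives costs on which the variance of $R_T^d$ grows exponentially while its mean stays bounded.

Finally, if $L/\mu\ge10$ and $\alpha L\le1$, then $\Delta\ge\alpha L/12$ in Corollary 1. Together with Theorem 2, this shows that the worst-case critical moment is of order $1/(\alpha L)$ at each such condition number, with absolute constants.

## 8 Summary

We have determined the worst-case tail of online random coordinate descent. The probability of an $r$-fold excursion is exactly $r^{-4/(\alpha L)}$, and the same exponent governs the moments and the almost sure growth of the tracking error. Among isotropic rules of rank one, coordinates give the heaviest worst-case tail and uniformly random directions give the lightest. For a fixed condition number $L/\mu\ge10$ and $\alpha L\le1$, we have identified the exponent of block sampling only up to a constant factor. Its exact value there, and the exact exponent of general rules with overlapping blocks, remain open.
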